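# Krylov-DMD of Parabolic Systems with Arbitrarily Placed Sensors: Convergence Criterion and Worst-Case Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the experiments for which the Krylov-DMD of a one-dimensional diffusion-reaction system with Robin boundary conditions converges wherever the sensors are placed. Let the sampling time be fixed, let the data be exact, and let $c_j$ be the modal coefficients of a continuous initial state. As the order $n$ grows, the data matrix has full rank and all $n$ eigenvalue errors tend to zero, uniformly over all arrays of at least $n$ non-overlapping sensors, if and only if no $c_j$ vanishes and $jc_{j+1}/c_j\to0$. Under this condition the worst-case error of every eigenvalue is found up to constant factors. A boundary pulse of one sign, followed by any positive waiting time, satisfies the condition. For such pulses, separated point sensors in any fixed subinterval give each dominant eigenvalue with error at most $\delta^{1-o(1)}$ at noise level $\delta$. If the pulse and the waiting time fit into one sampling period, exact data of sufficiently high order also yield a stabilizing sampled output feedback for every placement.

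## I. Introduction

**Background and Motivation.** Dynamic mode decomposition (DMD) estimates Koopman eigenvalues and modes from snapshots of a trajectory. Deutscher [1] carried its companion-matrix form, the *Krylov-DMD* [2], over to boundary controlled parabolic systems and used it for eigenstructure assignment. There, exactness is proved for full state data containing finitely many modes. Simple DMD eigenvalues and small DMD errors are assumed otherwise.

The sensor positions are left free in [1], and for an unknown plant they cannot be adapted to the modes. This raises the question of *whether an experiment can make their choice irrelevant*. The obstacle is aliasing: a sensor array mistakes the neglected modes for combinations of the retained ones, with coefficients that can be exponentially large.

Existing convergence results do not answer this question. With full state data the Krylov-DMD is a Rayleigh–Ritz method, and Lanczos bounds apply [3]. Pseudospectral convergence is studied in [4]. Theorems on rows of vector Padé tables keep the order fixed (see [5]). Ratio conditions on coefficients occur in the scalar Padé theory of [6].

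The closest results are due to Katz, Batenkov and Giordano [7], [8], who fit $N$ Sturm–Liouville exponents to one scalar signal. They already obtain bounds of the form $e^{-cN^3}$. These are first-order sensitivities to a small finite tail, which is a single mode in their analysis of Prony's method. The bounds cover a fraction $\eta<1$ of the exponents. They also require measured amplitudes that are bounded away from zero, which restricts the position of a point sensor.

**Contribution.** Let $\lambda_j$ be the Koopman eigenvalues, $t_s$ the fixed sampling time and $c_j$ the modal coefficients of a continuous initial state. For exact data, it is shown that the Krylov-DMD of order $n\to\infty$ has full rank and approximates *all* of $\lambda_1,\dots,\lambda_n$, uniformly over all arrays of at least $n$ non-overlapping sensors, exactly when

$$c_j\ne0\ \text{ for all } j\qquad\text{and}\qquad \theta_j:=j\,|c_{j+1}/c_j|\to0. \tag{C}$$

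In this case, uniformly in $i\le n$ for large $n$,

$$\sup_{\text{arrays}}|\hat\lambda_i-\lambda_i|\asymp\binom{2n}{n+1-i}\left|\frac{c_{n+1}}{c_i}\right|\exp\Big(-t_s\sum_{k=i+1}^n(\lambda_i-\lambda_k)\Big).$$

This estimate is two-sided and includes the whole infinite tail at its true size. It needs no separation of the sensors. Up to a constant, the worst placement has all sensors at one end of the domain.

The main tool is a sharp binomial bound for the coefficients of a sum of the first $n+1$ eigenfunctions with $n$ zeros. Other quantitative forms of Sturm's theorem are the projection estimates in [9] and the determinant comparison in [10]. The reduction to extreme nodes follows the idea of Chebyshevian blossoming [11], and generalized divided differences are classical [12].

For boundary pulses followed by a waiting time, two consequences are derived. One is a noise bound for separated point sensors. The other is a stabilization theorem for exact data and short pulses.

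**Organization.** Section II states the problem, and Section III proves the interpolation bounds. Section IV contains the error estimate and the criterion. Noise and feedback are treated in Sections V and VI. Section VII gives examples.

## II. Problem Formulation

**Parabolic System.** As in [1], consider

$$\dot x=\rho x''+a(z)x,\qquad x'(0,t)=q_0x(0,t)+u_1(t),\qquad x'(1,t)=q_1x(1,t)+u_2(t) \tag{1}$$

on $[0,1]$, with unknown $\rho>0$, real $a\in C[0,1]$ and $q_0,q_1\in\mathbb R$. Let $\mathcal A$ be the generator of the uncontrolled system in $L_2(0,1)$ and $\mathcal T(t)$ its semigroup. Denote its eigenvalues by $\lambda_1>\lambda_2>\cdots$ and its orthonormal eigenfunctions by $\phi_j$, with $\phi_j(0)>0$. These are the Koopman eigenvalues and modes. The Koopman eigenfunctionals are $\varphi_j[x]=\langle x,\phi_j\rangle$.

The following classical facts are used (see [13, Ch. 1]). The $\phi_j$ are uniformly bounded. The function $\phi_j$ has exactly $j-1$ zeros, all simple and in $(0,1)$. With $m_j=(j-1)^2$,

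$$\lambda_j=-\rho\pi^2m_j+\bar a+\kappa_j,\qquad \phi_j(0)=\sqrt2+\frac{\kappa_j'}{j},\qquad(-1)^{j-1}\phi_j(1)=\sqrt2+\frac{\kappa_j''}{j}, \tag{2}$$

where $\bar a$ is a constant and $\kappa,\kappa',\kappa''\in\ell_2$.

Fix $t_s>0$ and put $T=\mathcal T(t_s)$ and $\mu_j=e^{\lambda_jt_s}$. Then $\lambda_j-\lambda_{j+1}\asymp j$ and $\sigma:=\sup_j\mu_{j+1}/\mu_j<1$. The experiment starts from a real $x_0\in C[0,1]$, with $c_j=\varphi_j[x_0]$ and snapshots $x_k=T^kx_0$.

**Sensor Arrays and Krylov-DMD.** An *array* consists of finite nonzero nonnegative measures $\nu_1,\dots,\nu_M$ carried by disjoint subintervals of $(0,1)$, numbered from left to right. Its output is $y[x]=(\int x\,d\nu_r)_{r\le M}$. This covers point sensors, non-overlapping windows of the kind used in [1], and arbitrary positive sensor gains.

A *placement* $Z=\{z_1<\dots<z_n\}\subset(0,1)$ is the array of $n$ unit point masses. The placements form a connected set $\mathcal Z_n$.

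The Krylov-DMD of order $n\le M$ computes

$$\mathbb D_n=\big[y[x_0]\ \cdots\ y[x_{n-1}]\big],\qquad (f_0,\dots,f_{n-1})^\top=-\mathbb D_n^+y[x_n],\qquad p(s)=s^n+\sum_{k<n}f_ks^k .$$

The roots $\hat\mu_i$ of $p$ are the eigenvalues of the companion matrix $F$, and $\hat\lambda_i=t_s^{-1}\ln\hat\mu_i$. If they are simple, the eigenvectors of $F$ are the coefficient vectors of

$$\hat l_i(s)=\frac{p(s)}{(s-\hat\mu_i)p'(\hat\mu_i)}.$$

The sampled DMD modes are then the outputs of the functions $\hat\phi_i=\hat l_i(T)x_0$.

**Placement Problem.** Call $x_0$ *placement-free* if the following two properties hold.

1. For all large $n$, the matrix $\mathbb D_n$ has rank $n$ for every array with $M\ge n$.
2. For a suitable numbering of the roots, $\max_{i\le n}|\hat\mu_i/\mu_i-1|\to0$ uniformly over these arrays.

The problem is to find all placement-free states and their worst-case errors.

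Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the rates in $o(\cdot)$, depend only on the plant, $t_s$ and $x_0$. They never depend on $n$ or on the array. In Section III they depend only on the plant.

## III. Interpolation by Koopman Modes

Let $X_n=\operatorname{span}(\phi_1,\dots,\phi_n)$. By Sturm's theorem, no nonzero $f\in X_n$ has $n$ zeros in $(0,1)$.

Liouville's proof of this (see [14]) works for continuous $a$. The function $W=\phi_1^2(f/\phi_1)'$ vanishes at both ends and satisfies $\rho W'=\phi_1(\mathcal A-\lambda_1)f$. By Rolle's theorem, $n$ zeros of $f$ give $n$ zeros of every $(\mathcal A-\lambda_1)^kf$. After normalization these functions converge in $C^1$ to some $\phi_j$ with $j\le n$, which is a contradiction.

Hence, for $Z\in\mathcal Z_n$, every function $f$ has a unique interpolant $I_Zf\in X_n$. Its $\phi_n$-coefficient is denoted by $[Z]f$. There is also a unique *nodal function*

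$$\omega_Z=\phi_{n+1}+\sum_{i\le n}\beta_i(Z)\phi_i$$

that vanishes on $Z$, with $\omega_\emptyset=\phi_1$. For $0\le k\le n$ and small $\epsilon>0$, introduce the *extreme placements*

$$Z_k^\epsilon=\{\epsilon,2\epsilon,\dots,k\epsilon\}\cup\{1-\epsilon,\dots,1-(n-k)\epsilon\}.$$

**Lemma 1 (Reduction to the boundary).** *The coefficient $\beta_n(Z)$ increases strictly if one node is moved to an unoccupied point on its right. For every $Z\in\mathcal Z_n$ and all sufficiently small $\epsilon$, the function $\omega_Z$ is a convex combination of $\omega_{Z_0^\epsilon},\dots,\omega_{Z_n^\epsilon}$.*

*Proof.* The determinant $\det[\phi_j(z_r)]$ has constant sign on $\mathcal Z_n$. Since $\omega_Z(z)$ is a quotient of such determinants of orders $n+1$ and $n$,

$$\operatorname{sign}\omega_Z(z)=(-1)^{\#\{r:\,z_r<z\}},\qquad z\in(0,1)\setminus Z,$$

up to a sign that depends only on $n$. Taking for $Z$ the zeros of $\phi_{n+1}$ shows that this sign is $+1$.

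Let $Y$ have $n-1$ nodes, and let $z<z'$ lie outside $Y$. Uniqueness of the nodal function gives

$$\omega_{Y\cup z}-\omega_{Y\cup z'}=\big(\beta_n(Y\cup z)-\beta_n(Y\cup z')\big)\,\omega_Y .$$

Evaluation at $z'$ and the sign rule show that the bracket is negative. Thus $\omega_{Y\cup z}$ moves monotonically along a straight line as $z$ increases. It is therefore a convex combination of $\omega_{Y\cup z^-}$ and $\omega_{Y\cup z^+}$ whenever $z^-<z<z^+$. Apply this to each node of $Z$ in turn, taking for $z^-$ and $z^+$ the first unoccupied points of the form $r\epsilon$ and $1-r\epsilon$. ∎

The extreme placements can be evaluated from the boundary spectral data (2). Put

$$B_{in}=\binom{2n}{n+1-i}.$$

**Lemma 2 (Binomial bound).** *For $1\le i\le n$ and $Z\in\mathcal Z_n$, one has $|\beta_i(Z)|\lesssim B_{in}$. For $k\in\{0,n\}$,*

$$\lim_{\epsilon\to0}|\beta_i(Z_k^\epsilon)|\asymp B_{in}.$$

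*The limit of $\beta_n(Z_k^\epsilon)$ is negative for $k=n$ and positive for $k=0$.*

*Proof. Step 1: the limit $\epsilon\to0$.* Write $\phi_j(z)=\phi_j(0)\psi(z,\lambda_j)$, where $\psi$ solves $\rho\psi''+a\psi=\lambda\psi$ with $\psi(0)=1$ and $\psi'(0)=q_0$. Volterra iteration gives $\psi=\sum_m\lambda^m\psi_m(z)$ with

$$|\psi_m(z)|\le \frac{C^{m+1}z^{2m}}{(2m)!},\qquad \psi_m(z)\sim\frac{z^{2m}}{\rho^m(2m)!}\quad(z\to0).$$

For fixed $n$ and $f\in X_{n+1}$, it follows that

$$f(r\epsilon)=\sum_{m<k}(\mathcal A^mf)(0)\,\psi_m(r\epsilon)+O_n(\epsilon^{2k}\|f\|),\qquad r=1,\dots,k.$$

The matrix $[\epsilon^{-2m}\psi_m(r\epsilon)]$ tends to a nonsingular scaled Vandermonde matrix. Hence the conditions $f(r\epsilon)=0$ are equivalent to linear conditions that converge to $(\mathcal A^mf)(0)=0$, $m<k$. The same holds at $z=1$.

For an index set $J$ of size $n$, let $\tau_k(J)$ be the determinant with rows

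$$(\lambda_j^m\phi_j(0))_{j\in J},\ \ m<k,\qquad\text{and}\qquad(\lambda_j^m\phi_j(1))_{j\in J},\ \ m<n-k.$$

Put $J_i=\{1,\dots,n+1\}\setminus\{i\}$. Provided that $\tau_k(J_{n+1})\ne0$, Cramer's rule gives

$$\lim_{\epsilon\to0}|\beta_i(Z^\epsilon_k)|=|\tau_k(J_i)/\tau_k(J_{n+1})|. \tag{3}$$

*Step 2: the denominator has no cancellation.* Let $\Delta(\lambda_S)$ be the product of $|\lambda_j-\lambda_l|$ over the pairs $j<l$ in $S$. Laplace expansion yields

$$\tau_k(J)=\sum_{S\subset J,\ |S|=k}\pm\,\Delta(\lambda_S)\Delta(\lambda_{J\setminus S})\prod_{j\in S}\phi_j(0)\prod_{j\in J\setminus S}|\phi_j(1)|. \tag{4}$$

For $J=J_{n+1}$, the Laplace sign is $(-1)^{\sum_{j\in S}j}$, up to a factor independent of $S$. The same is true for the sign of $\prod_{j\in J\setminus S}\phi_j(1)$, because $\operatorname{sign}\phi_j(1)=(-1)^{j-1}$. Thus all terms of $\tau_k(J_{n+1})$ have the same sign. In particular, $\tau_k(J_{n+1})\neq0$.

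*Step 3: termwise comparison.* By (2) and the Cauchy–Schwarz inequality,

$$\sum_{j<l}\left|\frac{\lambda_j-\lambda_l}{\rho\pi^2(m_l-m_j)}-1\right|\lesssim\sum_j|\kappa_j|\sum_{l\ne j}\frac1{|m_l-m_j|}\lesssim\sum_j|\kappa_j|\frac{\ln(j+1)}{j}<\infty .$$

The quotients on the left are positive, so their logarithms are absolutely summable. So are the logarithms of $\phi_j(0)/\sqrt2$ and $|\phi_j(1)|/\sqrt2$. Consequently, the modulus of each term in (4) is uniformly comparable to

$$2^{n/2}(\rho\pi^2)^{\binom k2+\binom{n-k}2}\,\Delta(m_S)\Delta(m_{J\setminus S}).$$

The increasing bijection from $J_{n+1}$ to $J_i$ decreases none of the differences $|m_l-m_j|$. It therefore multiplies $\Delta(m_S)\Delta(m_{J\setminus S})$ by at most

$$\frac{\Delta(m_{J_i})}{\Delta(m_{J_{n+1}})}=\frac{\prod_{j\le n}|m_{n+1}-m_j|}{\prod_{j\in J_i}|m_i-m_j|}=\begin{cases}B_{in}/2,&i=1,\\ B_{in},&i>1.\end{cases} \tag{5}$$

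Together with Step 2, this shows that (3) is $\lesssim B_{in}$ for every $k$. Lemma 1 extends the bound to every $Z$.

For $k\in\{0,n\}$ the sum (4) has a single term, so (3) is comparable to (5). Finally, for $k=n$ the limiting coefficients are proportional to

$$\Big(\phi_j(0)\prod_{l\le n+1,\ l\ne j}(\lambda_j-\lambda_l)\Big)^{-1},\qquad j\le n+1,$$

and hence alternate in sign. For $k=0$, the factor $\phi_j(1)$ replaces $\phi_j(0)$, and all coefficients have the same sign. ∎

The *aliasing coefficients* are defined by $I_Z\phi_j=\sum_{i\le n}L_{ij}(Z)\phi_i$. In particular, $L_{i,n+1}=-\beta_i$.

**Lemma 3 (Aliasing).** *There is a constant $K$ such that, for all $Z\in\mathcal Z_n$ and $i\le n<j$,*

$$|[Z]\phi_j|\le\prod_{r=n}^{j-1}(Kr),\qquad |L_{ij}(Z)|\le KB_{in}\prod_{r=n+1}^{j-1}(Kr).$$

*Proof.* For $r\ge i$,

$$\frac{B_{ir}}{B_{i,r-1}}=\frac{2r(2r-1)}{r^2-(i-1)^2}\le2r,\qquad B_{i,i-1}=1. \tag{6}$$

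If $Z'$ is obtained by adding one node to $Z$, then

$$I_Zf=I_{Z'}f-([Z']f)\,\omega_Z, \tag{7}$$

because the right-hand side lies in $X_n$ and interpolates $f$ on $Z$. Add nodes one at a time to obtain $Z=Z^{(n)}\subset\dots\subset Z^{(j)}$. Since $I_{Z^{(j)}}\phi_j=\phi_j$,

$$L_{ij}(Z)=-\sum_{m=n}^{j-1}\big([Z^{(m+1)}]\phi_j\big)\,\beta_i(Z^{(m)}). \tag{8}$$

Let $C_0$ be the constant in the upper bound of Lemma 2, and set $K=2(C_0+1)$. The first estimate follows by downward induction on $n$, starting from $[Z^{(j)}]\phi_j=1$. Indeed, (6) and (8) with $i=n$ bound $|[Z]\phi_j|$ by

$$C_0\sum_{d\ge1}(2/K)^d\prod_{r=n}^{j-1}(Kr)=\prod_{r=n}^{j-1}(Kr).$$

Inserting this and $B_{im}\le B_{in}\prod_{r=n+1}^m(2r)$ into (8) gives the second estimate. ∎

## IV. Krylov-DMD for Arbitrary Sensor Arrays

Define

$$\gamma_{in}=B_{in}\left|\frac{c_{n+1}}{c_i}\right|,\qquad g_{in}=\prod_{k=i+1}^n\frac{\mu_k}{\mu_i},\qquad E_{in}=\gamma_{in}\,g_{in}.$$

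Note that $g_{in}\le\sigma^{n-i}$. Under (C), the bound (6) and Lemma 3 give

$$\gamma_{in}\le\prod_{r=i}^n(2\theta_r)\lesssim2^{i-n}\theta_n,\qquad \sum_{j>n}\Big|L_{ij}\frac{c_j}{c_i}\Big|\lesssim\gamma_{in},\qquad\sum_{j>n+1}\Big|L_{ij}\frac{c_j}{c_i}\Big|=o(\gamma_{in}), \tag{9}$$

uniformly in $i\le n$ and $Z$.

**Theorem 1 (Worst-case error).** *Assume (C). There is an $n_0$ such that, for $n\ge n_0$ and every array with $M\ge n$, the matrix $\mathbb D_n$ has rank $n$ and the DMD roots are real, positive and simple. When they are ordered decreasingly,*

$$\sup_{\text{arrays}}|\hat\lambda_i-\lambda_i|\asymp E_{in}\qquad\text{uniformly in }1\le i\le n. \tag{10}$$

*The lower bound is attained by $Z_0^\epsilon$ and by $Z_n^\epsilon$ for small $\epsilon$. For fixed $i$, also $\|\hat\phi_i/c_i-\phi_i\|_{\infty}\lesssim nE_{in}$, with a constant that may depend on $i$.*

*Proof. Step 1: point sensors.* Let $P(s)=\prod_{k\le n}(s-\mu_k)$ and $\Pi_n=\mu_1\cdots\mu_n$. Since $\prod_{d\ge1}(1-\sigma^d)>0$,

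$$|\mu_iP'(\mu_i)|\asymp\Pi_n/g_{in}\quad(i\le n),\qquad|P(\mu_j)|\asymp\Pi_n\quad(j>n). \tag{11}$$

Every real monic polynomial of degree $n$ has a unique representation

$$p(s)=P(s)\Big(1-\sum_{k\le n}\frac{\mu_ke_k}{s-\mu_k}\Big),\qquad e_k=-\frac{p(\mu_k)}{\mu_kP'(\mu_k)}. \tag{12}$$

For $Z\in\mathcal Z_n$, the equation $\mathbb D_n(f_0,\dots,f_{n-1})^\top=-y[x_n]$ says that $I_Zp(T)x_0=0$. The modal series converge uniformly under (C), so this means

$$p(\mu_i)c_i+\sum_{j>n}L_{ij}\,p(\mu_j)c_j=0,\qquad i\le n.$$

In the coordinates (12), this becomes

$$e_i=\sum_{j>n}G_{ij}\Big(1+\sum_{k\le n}\frac{\mu_ke_k}{\mu_k-\mu_j}\Big),\qquad G_{ij}=L_{ij}\frac{c_j}{c_i}\frac{P(\mu_j)}{\mu_iP'(\mu_i)}. \tag{13}$$

By (9) and (11), $\sum_j|G_{ij}|\lesssim E_{in}$ and $\sum_iE_{in}\lesssim\theta_n$. Moreover, $\mu_k/(\mu_k-\mu_j)\le1/(1-\sigma)$. For large $n$, the right-hand side of (13) is therefore a contraction in the $\ell_1$-norm. The solution is unique, so $\mathbb D_n$ is nonsingular, and

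$$|e_i|\lesssim E_{in},\qquad e_i=G_{i,n+1}+o(E_{in}). \tag{14}$$

By Lemma 2 and (11), $|G_{i,n+1}|\asymp E_{in}$ for $Z_0^\epsilon$ and $Z_n^\epsilon$ when $\epsilon$ is small.

*Step 2: general arrays.* Write $\mathbb D_Z$ for the data matrix of a placement. By Step 1, $d(Z)=\det\mathbb D_Z$ has constant sign on $\mathcal Z_n$. For a set $S$ of $n$ sensors, let $\nu_S$ be the product of their measures and $\mathbb D_S$ the corresponding rows of $\mathbb D_n$. Multilinearity and Cramer's rule give

$$\det\mathbb D_S=\int d(Z)\,d\nu_S\neq0,\qquad \mathbb D_S^{-1}y_S[x]=\frac1{\det\mathbb D_S}\int d(Z)\,\mathbb D_Z^{-1}x|_Z\,d\nu_S$$

for continuous $x$. By the Cauchy–Binet formula, the least-squares solution is the average of the vectors $\mathbb D_S^{-1}y_S[x]$ with weights $(\det\mathbb D_S)^2$ (see [15]). Hence there is a probability measure $\varpi$ on $\mathcal Z_n$, independent of $x$, such that

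$$\mathbb D_n^+y[x]=\int\mathbb D_Z^{-1}x|_Z\,d\varpi(Z). \tag{15}$$

Since $e$ depends affinely on the coefficients of $p$, the bound $|e_i|\lesssim E_{in}$ holds for every array.

*Step 3: roots.* Put $s=\mu_i(1+\zeta)$ with $|\zeta|\le(1-\sigma)/3$. These $n$ intervals are disjoint. On the $i$th one, $|s-\mu_k|\gtrsim\max(\mu_i,\mu_k)$ for $k\ne i$. There, $p(s)=0$ is equivalent to

$$\zeta\Big(1-\sum_{k\ne i}\frac{\mu_ke_k}{s-\mu_k}\Big)=e_i .$$

The bracket is $1+O(\|e\|_1)$. If $\|e\|_1$ is small, the intermediate value theorem gives a root $\zeta_i=e_i(1+O(\|e\|_1))$ in each interval. This accounts for all roots of $p$, and (14) proves (10).

*Step 4: modes.* Fix $i$. Since $n|\zeta_i|+\sum_k|\zeta_k|\to0$, a factorwise comparison gives $|p'(\hat\mu_i)|\asymp|P'(\mu_i)|$ and $\hat l_i(\mu_i)=1+O(nE_{in})$. From (11), (12) and the bound on $e$,

$$\sum_{j\ge1}|p(\mu_j)c_j|\lesssim\Big(1+\sum_{j\le n}B_{jn}\Big)|c_{n+1}|\Pi_n\lesssim4^n|c_{n+1}|\Pi_n .$$

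Thus

$$\sum_{j\ne i}|\hat l_i(\mu_j)c_j/c_i|\lesssim4^n|c_{n+1}/c_i|\,g_{in}\lesssim\sqrt n\,E_{in}.$$

The claim follows from $\hat\phi_i=\sum_j\hat l_i(\mu_j)c_j\phi_j$. ∎

For the converse, it is first shown that the rank condition alone restricts the initial state.

**Lemma 4 (Rank condition).** *If $\mathbb D_Z$ is nonsingular for all $Z\in\mathcal Z_n$, then $c_1\cdots c_n\ne0$ and $|c_{n+1}|\le Cn|c_n|$, where $C$ depends only on the plant.*

*Proof.* Let $\Phi_J(Z)=\det[\phi_j(z_r)]_{j\in J}$. Andréief's identity gives

$$\int_{\mathcal Z_n}d(Z)\Phi_J(Z)\,dZ=\det[\langle x_k,\phi_j\rangle]_{k<n,\ j\in J}=\pm\Delta(\mu_J)\prod_{j\in J}c_j. \tag{16}$$

For $J=J_{n+1}$ the integrand has constant nonzero sign, so $c_1\cdots c_n\ne0$. By Lemma 2,

$$|\Phi_{J_n}|=|\beta_n\Phi_{J_{n+1}}|\le Cn|\Phi_{J_{n+1}}|.$$

Since $\Delta(\mu_{J_n})\ge\Delta(\mu_{J_{n+1}})$, comparing the two integrals proves the bound. ∎

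**Theorem 2 (Convergence criterion).** *A real $x_0\in C[0,1]$ is placement-free if and only if (C) holds. Condition (C) remains necessary if only arrays of exactly $n$ point sensors are admitted.*

*Proof.* Sufficiency follows from Theorem 1 and (9).

Conversely, assume the two defining properties for all placements. By Lemma 4, no $c_j$ vanishes and $|c_{r+1}/c_r|\lesssim r$. The first step is to show that

$$[Z]x_0=c_n(1+o(1))\qquad\text{uniformly in }Z\in\mathcal Z_n. \tag{17}$$

Put $R(s)=p(s)/p(0)=\prod_{k\le n}(1-s/\hat\mu_k)$. The convergence of the roots implies

$$R(\mu_n)=o(1),\qquad |1-R(\mu_j)|\lesssim\mu_j/\mu_n\quad(j>n).$$

Because $R(T)x_0$ vanishes on $Z$, the function $x_0$ agrees on $Z$ with the uniformly convergent series $\sum_j(1-R(\mu_j))c_j\phi_j$. Apply $[Z]$, which annihilates $\phi_1,\dots,\phi_{n-1}$. Lemma 3 gives

$$\left|\frac{[Z]x_0}{c_n}-1\right|\lesssim|R(\mu_n)|+\sum_{j>n}\ \prod_{r=n}^{j-1}\Big(Cr^2\,\frac{\mu_{r+1}}{\mu_r}\Big).$$

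This tends to zero because $\mu_{r+1}/\mu_r$ decays exponentially. Thus (17) holds.

Now move the sensors one at a time from the left end to the right end. The union $W_k=Z_k^\epsilon\cup Z_{k-1}^\epsilon$ has $n+1$ nodes. Taking $\phi_n$-coefficients in (7) yields

$$[Z_k^\epsilon]x_0-[Z_{k-1}^\epsilon]x_0=([W_k]x_0)\big(\beta_n(Z_{k-1}^\epsilon)-\beta_n(Z_k^\epsilon)\big).$$

The last factor is positive by Lemma 1. By (17) at order $n+1$, $[W_k]x_0=c_{n+1}(1+o(1))$. Summing over $k$ and using (17) on the left gives

$$|c_{n+1}|\,\big(\beta_n(Z_0^\epsilon)-\beta_n(Z_n^\epsilon)\big)=o(|c_n|),$$

uniformly in $\epsilon$. By Lemma 2, the bracket is $\gtrsim B_{nn}=2n$ for small $\epsilon$. Hence $\theta_n\to0$. ∎

The criterion does not involve $t_s$, and it can be enforced without knowing the plant. Let $w\ge0$ be bounded and measurable, with $\int w>0$ and support in $[t_0,t_1]$, where $t_0>0$. Starting from rest, apply $u_1(t)=-w(-t)$ and $u_2=0$. The resulting state $x_0=x(0)$ is called a *pulse state*. The overall sign of the pulse is immaterial.

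**Corollary 1 (Waiting time).**

*(a) Every pulse state satisfies (C). For fixed $i$,*

$$\ln\sup_{\text{arrays}}|\hat\lambda_i-\lambda_i|=-\tfrac13\rho\pi^2t_s\,n^3+O_i(n^2).$$

*(b) If $x_0$ gives a nonsingular $\mathbb D_Z$ for all placements and all large $n$, then $\mathcal T(t_0)x_0$ is placement-free for every $t_0>0$.*

*(c) The state $\mathcal T(t_0)x_0$ is placement-free for some $t_0$ if and only if no $c_j$ vanishes and $\sup_jj^{-1}\ln|c_{j+1}/c_j|<\infty$. Otherwise, after any waiting time, singular placements exist for infinitely many $n$.*

*Proof.* For a pulse state, $c_j=\rho\phi_j(0)\int e^{\lambda_js}w(s)\,ds>0$. Hence

$$c_{j+1}/c_j\lesssim e^{-t_0(\lambda_j-\lambda_{j+1})},\qquad \ln c_j=O(j^2).$$

Then (a) follows from (2) and (10).

Waiting for a time $t_0$ multiplies $\theta_j$ by $e^{-t_0(\lambda_j-\lambda_{j+1})}$. Together with Lemma 4 this gives (b), and together with Theorem 2 it gives the equivalence in (c). The last assertion is the contrapositive of (b). ∎

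**Remark 1.** The requirement $M\ge n$ cannot be avoided by delay coordinates. If $M$ point sensors lie at the zeros of $\phi_{M+1}$, the exponential $e^{\lambda_{M+1}t}$ is absent from all outputs. ◁

## V. Krylov-DMD with Noisy Data

With noise, the distance between the sensors must enter the estimates. Let $\Gamma(Z)$ be the least number such that every modal coefficient of $I_Zf$ has modulus at most $\Gamma(Z)\max_Z|f|$.

**Lemma 5 (Separated sensors).** *If the nodes of $Z$ have mutual distances at least $h\in(0,1]$, then $\Gamma(Z)\le\exp(Ch^{-3/2})$, where $C$ depends only on the plant.*

*Proof.* With $\alpha_r=1/\omega_{Z\setminus z_r}(z_r)$, one has

$$I_Zf=\sum_r\alpha_rf(z_r)\,\omega_{Z\setminus z_r},\qquad [Z]f=\sum_r\alpha_rf(z_r).$$

Lemma 2 gives $\Gamma(Z)\lesssim4^n\sum_r|\alpha_r|$.

Choose $\chi\in C^2[0,1]$, constant near both ends, with $\chi(z_r)=\operatorname{sign}\alpha_r$ and $|\chi^{(k)}|\lesssim h^{-k}$ for $k\le2$. Then $f=\chi\phi_1$ lies in $D(\mathcal A)$ and $\|\mathcal Af\|\lesssim h^{-2}$. By the Cauchy–Schwarz inequality, its orthogonal projection $f_N$ onto $X_N$ satisfies

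$$\|f-f_N\|_\infty\lesssim h^{-2}N^{-3/2}.$$

For some $N\lesssim h^{-4/3}$, this error is at most $\frac12\min\phi_1$. Lemma 3 then yields

$$\sum_r|\alpha_r|\lesssim[Z]f_N\lesssim N(KN)^N.$$

Since $n\le1+1/h$, the claim follows. ∎

**Theorem 3 (Noisy data).** *Assume (C). Let every sample from $Z\in\mathcal Z_n$ carry a real error of modulus at most $\delta$. There are $n_0$ and $\eta_0>0$ such that, if $n\ge n_0$ and $\delta\,\Gamma(Z)\le\eta_0|c_n|\Pi_n$, then the perturbed data matrix is nonsingular, the DMD roots are real, positive and simple, and*

$$|\hat\lambda_i-\lambda_i|\lesssim E_{in}+N_{in},\qquad N_{in}=\frac{\delta\,\Gamma(Z)\,g_{in}}{|c_i|\,\Pi_n}.$$

*In particular, let $x_0$ be a pulse state, and fix $i$ and $\ell\in(0,1)$. As $\delta\to0$, there is a choice $n\sim\big(3\ln(1/\delta)/(\rho\pi^2t_s)\big)^{1/3}$ such that every placement with spacing at least $\ell/n$ gives*

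$$|\hat\lambda_i-\lambda_i|\le\delta\,\exp\big(C_{i,\ell}\ln^{2/3}(1/\delta)\big).$$

*Proof.* The coefficient vectors of $P$ and of $\mu_kP(s)/(s-\mu_k)$ have $\ell_1$-norm at most $\prod_{j\ge1}(1+\mu_j)<\infty$. By (11) and (12), the noise therefore adds to the $i$th equation in (13) an affine function of $e$. Its value at zero and its $\ell_1$-Lipschitz constant are both $\lesssim N_{in}$.

Under (C), $|c_n/c_i|\lesssim1$ for $i\le n$, so $\sum_iN_{in}\lesssim\eta_0$. For small $\eta_0$, the contraction argument and Step 3 in the proof of Theorem 1 apply. This proves the first assertion.

For the second, put $b=\rho\pi^2t_s/3$. Then

$$\ln\Pi_n=-bn^3+O(n^2),\qquad \ln c_n=O(n^2),\qquad \ln\Gamma(Z)\le C_\ell\, n^{3/2}.$$

Take the largest $n$ with $bn^3+C_1n^2\le\ln(1/\delta)$, where $C_1$ is sufficiently large. The smallness condition then holds. Both $E_{in}$ and $N_{in}$ are at most $\delta e^{Cn^2}$, with $C$ depending on $i$ and $\ell$. ∎

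## VI. Closed-Loop Stability for Arbitrary Sensor Arrays

The controller of [1] feeds back inner products of the state with interpolated modes. A clustered array supplies neither the state nor samples of the modes across the domain. A sampled-data controller with one input is therefore used here. It reuses the pulse of the experiment as a generalized hold function (cf. [16]).

Let $x_0$ be a pulse state with $t_1\le t_s$. Set $u_2=0$ and

$$u_1(t)=-v_k\,w((k+1)t_s-t),\qquad kt_s\le t<(k+1)t_s.$$

Then $x((k+1)t_s)=Tx(kt_s)+v_kx_0$. Define the *DMD eigenfunctionals*

$$\hat\varphi_i[x]=\begin{bmatrix}1&\hat\mu_i&\cdots&\hat\mu_i^{\,n-1}\end{bmatrix}\mathbb D_n^+\,y[x].$$

Let $\tilde P$ be a real monic polynomial of degree $m$ whose roots are to be assigned. Put $v_0=0$ and, for $k\ge1$,

$$v_k=-\sum_{i\le m}\hat k_i\,\hat\varphi_i[x(kt_s)],\qquad\hat k_i=\frac{\tilde P(\hat\mu_i)}{\prod_{l\le m,\ l\ne i}(\hat\mu_i-\hat\mu_l)}. \tag{18}$$

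This law uses neither $\rho$ nor the positions or gains of the sensors.

**Theorem 4 (Data-driven output feedback).** *Let the data be exact and come from a pulse state with $t_1\le t_s$. Fix $m$, $\tilde P$ and $\alpha<0$ such that $\mu_{m+1}$ and the moduli of the roots of $\tilde P$ are less than $e^{\alpha t_s}$. There are $n_0$ and $M_x$ such that, for $n\ge n_0$ and every array with $M\ge n$, the closed loop (1), (18) satisfies*

$$\|x(t)\|\le M_xe^{\alpha t}\|x(0)\|,\qquad t\ge0,\quad x(0)\in L_2(0,1).$$

*If the roots of $\tilde P$ are simple, nonzero and different from all $\mu_j$ with $j>m$, then each lies within $O(4^nc_{n+1})$ of an eigenvalue of the sampled closed loop. The constants may depend on $w$, $\tilde P$ and $\alpha$.*

*Proof.* Consider states $x=\sum_j\xi_jc_j\phi_j$ with $\xi\in\ell_\infty$. They are continuous and satisfy $\|x\|\le\|x_0\|\|\xi\|_\infty$. It is first shown that

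$$|\hat\varphi_i[x]-\xi_i|\lesssim\gamma_{in}\|\xi\|_\infty,\qquad i\le m. \tag{19}$$

Let $q$ be the polynomial with coefficient vector $\mathbb D_n^+y[x]$, so that $\hat\varphi_i[x]=q(\hat\mu_i)$. For a placement $Z$, the function $q(T)x_0-x$ vanishes on $Z$. Hence

$$q(\mu_k)-\xi_k=-\sum_{j>n}L_{kj}\frac{c_j}{c_k}\big(q(\mu_j)-\xi_j\big),\qquad k\le n.$$

Let $l_k$ be the Lagrange polynomials for the nodes $\mu_1,\dots,\mu_n$. By (11), $|l_k(\mu_j)|\lesssim g_{kn}$ for $j>n$. Thus $|q(\mu_j)|\lesssim Q:=\max_{k\le n}|q(\mu_k)|$. Now (9) gives

$$|q(\mu_k)-\xi_k|\lesssim\gamma_{kn}(Q+\|\xi\|_\infty).$$

For large $n$ this implies $Q\lesssim\|\xi\|_\infty$ and $|q(\mu_k)-\xi_k|\lesssim\gamma_{kn}\|\xi\|_\infty$. By (15), both bounds hold for all arrays.

It remains to replace $\mu_i$ by $\hat\mu_i$. For $i\le m$,

$$l_i(\hat\mu_i)=1+O(nE_{in})=1+O(\gamma_{in}),\qquad|P(\hat\mu_i)|\lesssim|\zeta_i\mu_iP'(\mu_i)|\lesssim\gamma_{in}\Pi_n .$$

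Therefore $|l_k(\hat\mu_i)|\lesssim\gamma_{in}g_{kn}$ for $k\ne i$. The expansion $q(\hat\mu_i)=\sum_kq(\mu_k)l_k(\hat\mu_i)$ proves (19).

Let $k_i$ be the gains in (18) computed from the exact $\mu_i$, and define an operator on $\ell_\infty$ by

$$(\mathcal G\xi)_j=\mu_j\xi_j-\sum_{i\le m}k_i\xi_i .$$

It is compact and block triangular. Its leading block has characteristic polynomial $\tilde P$, and its other diagonal block is $\operatorname{diag}(\mu_j)_{j>m}$. Hence $\|\mathcal G\|<e^{\alpha t_s}$ in an equivalent norm.

By (10) and (19), the actual sampled closed-loop operator differs from $\mathcal G$ in norm by $O(4^nc_{n+1})$, which tends to zero. For large $n$, its norm is therefore at most $e^{\alpha t_s}$ for every array. The eigenvalue claim follows from the perturbation theory of simple isolated eigenvalues.

Finally, $t_1\le t_s$ implies $c_j\gtrsim\mu_j$. Thus $x(t_s)=Tx(0)$ has coordinates with $\|\xi\|_\infty\lesssim\|x(0)\|$. Between two samples, $\|x(t)\|\lesssim\|x(kt_s)\|+|v_k|$, because $w$ is bounded and its contribution to the $j$th mode is $O(j^{-2})$. This completes the proof. ∎

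## VII. Examples

**Rectangular Pulse.** In the example of [1], recording starts at the moment when a rectangular pulse of length $0.1$ ends. Then $c_j$ is proportional to $\phi_j(0)\int_0^{0.1}e^{\lambda_js}ds$, so $c_{j+1}/c_j\to1$. By Theorem 2, this state is not placement-free. That does not conflict with the accurate dominant eigenvalues reported there for particular arrays. Discarding the first snapshot produces a pulse state with $t_0=t_s$, to which Theorems 1 and 3 apply.

**Analytic Initial State.** For $a=0$, $q_0=q_1=0$ and $x_0=e^{\cos\pi z}$, one has $c_{j+1}=\sqrt2\,I_j(1)$ for $j\geq1$, where $I_j$ is the modified Bessel function. Hence $\theta_j\to1/2$. Even an entire initial state that excites every mode need not be placement-free.

**Random Initial State.** Let $c_j=j^{-2}\eta_j$ with independent standard Gaussian $\eta_j$. The ratios $\eta_{j+1}/\eta_j$ are Cauchy distributed, and those with even $j$ are independent. By the Borel–Cantelli lemmas, almost surely their moduli exceed $j\ln j$ infinitely often but exceed $j^2$ only finitely often.

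By the first property and Lemma 4, $d(Z)$ has a zero for infinitely many $n$. By (16), it does not vanish identically. By the second property, $Tx_0$ satisfies (C), so its determinant $d_1(Z)$ has no zero for large $n$. Consequently, $|\det F|=|d_1(Z)/d(Z)|$ is unbounded.

Thus, almost surely and for infinitely many $n$, some placements produce spurious DMD eigenvalues of arbitrarily large modulus from exact data. After one snapshot is discarded, all eigenvalues converge uniformly over all placements.

## VIII. Concluding Remarks

Condition (C) concerns all $n$ eigenvalues at once. When it fails, the dominant ones may still converge. The thresholds $n_0$ and the constants depend on the plant, the experiment and $t_s$. They are not computed from data here, and the limit $t_s\to0$ is not covered.

The result is specific to one space dimension. In higher dimensions, two point sensors can be exchanged along disjoint paths. This reverses the sign of $d(Z)$ and forces a singular placement, which is Mairhuber's argument [17].
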